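# Mean-field theory down to single particles in the confined Riesz gas with −1 < k < 0

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ classical particles on a line with pair repulsion $-J|x_i-x_j|^{-k}$, $-1<k<0$, the range between the one-component plasma and the log-gas. For every $N$, every temperature and every trap of at least quadratic growth, with or without walls, we prove that mean-field theory gives the correlation functions pointwise wherever a local plasma parameter is small. For the harmonic trap, in a temperature range that contains every fixed temperature, we deduce the microscopic statistics at large $N$. The edge is rounded by a thermal layer and the rightmost particle has Gumbel fluctuations. Its fluctuation exponent is $4/[(k+2)(3-k)]$, which disproves the value conjectured for this range of $k$. One formula covers its law from the left large deviations to the typical fluctuations. In the bulk, particle counts and positions are Gaussian with explicit variances. Each bulk gap is exponential, which proves the gap exponent conjectured for this range.

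---

*Introduction:* The harmonically confined Riesz gas consists of $N$ particles on a line with Boltzmann weight $e^{-\beta E}$, where

$$E=\frac12\sum_i x_i^2+\frac{J\,\mathrm{sgn}(k)}2\sum_{i\ne j}|x_i-x_j|^{-k},\qquad J>0. \tag{1}$$

Agarwal *et al.* [1] found its large $N$ density for all $k>-2$. For $k<1$, normalized to $N$, it is

$$\rho_0(x)=A\,(R^2-x^2)_+^{\gamma},\qquad \gamma=\frac{k+1}2,\qquad R\propto N^{1/(k+2)}. \tag{2}$$

This profile sees neither the temperature nor individual particles. Ref. [1] closes with a question about both: what is the limit law of the rightmost position $x_{\max}$ for generic $k$?

Two solvable cases frame the problem. For the plasma, $k=-1$, the law solves a nonlocal eigenvalue equation [2]. For the log-gas, $k\to0$, it is the Tracy–Widom law [3].

The range between them has been explored numerically. Kethepalli *et al.* [4] observed non-Gaussian fluctuations of $x_{\max}/R$ of order $N^{-\eta_k}$, and conjectured $\eta_k=(4+k)/[3(k+2)]$ for $-1<k<0$. Santra *et al.* [5] conjectured that a bulk gap has variance of order $N^{-b_k}$, with $b_k=2(k+1)/(k+2)$ in this range. It was the only range in which they found no limit law for the gaps.

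The closest rigorous results concern other regimes. Lambert [6] proved Poisson statistics for log and Riesz gases at temperatures so high that the sharp edge is absent. Allez and Dumaz [7] showed that the Tracy–Widom law becomes Gumbel as $\beta\to0$. Thoma [8] obtained density upper bounds for Coulomb gases and, in the plane, mixed Poisson limits at weak coupling. Mesoscopic fluctuations of the weakly coupled log-gas are studied in [9]. For $-1<k<0$, Pei [10] bounded particle displacements on the circle.

In this Letter we determine the edge, gap and counting statistics for $-1<k<0$. They all follow from one bound, valid at finite $N$ and in a general trap. Throughout, $k\in(-1,0)$ and $J$ are fixed, and

$$a=-k,\qquad s=\frac{1+a}2=1-\gamma,\qquad q=\frac{3-k}{2}=2-\gamma,\qquad c_a=2\Gamma(1+a)\sin\frac{\pi a}2 .$$

In this notation $A^{-1}=Jc_a\Gamma(k+2)$, and $R$ is fixed by $\int\rho_0=N$.

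*A mean-field bound for any trap:* Let $\Omega$ be an open interval, possibly unbounded. Let $V$ be measurable and locally bounded on $\Omega$, with $V(x)\ge cx^2-C$ for some $c,C>0$. Put $K(x)=\beta J|x|^a$ and consider the weight

$$W=\exp\Big(-\sum_iV(x_i)+\sum_{i<j}K(x_i-x_j)\Big)\quad\text{on }\Omega^N. \tag{3}$$

Model (1) has $V=\beta x^2/2$ and $\Omega=\mathbb R$. Let $\rho_r$, $r\ge1$, be the $r$-point correlation functions, and let $\rho=\rho_1$ be the average density.

The mean-field density $\bar\rho$ is the unique minimizer, among densities of mass $N$ on $\Omega$, of the strictly convex and coercive functional

$$\mathcal F[\varrho]=\int V\varrho-\frac12\int\varrho\,(K*\varrho)+\int\varrho\ln\varrho . \tag{4}$$

It solves $\ln\bar\rho+V-K*\bar\rho=\text{const}$ on $\Omega$. Writing $\bar\rho(I)=\int_I\bar\rho$, define the local plasma parameter

$$g(x)=\inf_{I\ni x}\Big[K(|I|)+\frac1{\bar\rho(I)}\Big],$$

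where $I$ runs over intervals. It is small when some interval around $x$ holds many particles, any two of which interact weakly.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $N,\beta,\Omega,V$ as above and all $x_1,\dots,x_r\in\Omega$ with $\max_j g(x_j)\le 1/(Cr)$,*

$$\left|\ln\frac{\rho_r(x_1,\dots,x_r)}{\bar\rho(x_1)\cdots\bar\rho(x_r)}\right|\le Cr\sum_{j=1}^r g(x_j). \tag{5}$$

The reason is an exact screening property: pinning a particle changes the mean number of particles in any half-line by at most one. Since walls and steps are allowed, (5) also gives access to rare events and generating functions.

We now return to the harmonic trap. We let $\beta$ depend on $N$ and assume that, for some $c>0$,

$$N^{-\frac2{k+2}+c}\le\beta,\qquad \beta=o\Big(N^{\frac{-k(k+1)}{(k+2)(k+3)}}\Big). \tag{6}$$

Every fixed $\beta>0$ satisfies (6) for large $N$.

*Regime 1: the edge:* Define a length $\ell$ and a number $M$ by

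$$\ell^{\,q}=\frac{\Gamma(k+2)\,\Gamma(1+q)}{\Gamma(1+\gamma)\,\beta\,(2R)^\gamma},\qquad M=A(2R)^\gamma\ell^{1+\gamma}. \tag{7}$$

They measure the width and the population of the thermal layer. Condition (6) says that $L=2R/\ell$ grows at least like a power of $N$ and that $M\to\infty$. Let $F(w)$ be the minimum of (4) for $\Omega=(-\infty,w)$.

**Theorem 2.** *For model (1) with $-1<k<0$, under (6), the following hold as $N\to\infty$.*

*(a) Locally uniformly in $t$, $(\ell/M)\,\rho(R+\ell t)\to e^{u(t)-t_+^q}$. Here $u$ is the unique continuous solution, in the sense of distributions, of*

$$(-\Delta)^su=\frac{\Gamma(1+q)}{\Gamma(1+\gamma)}\Big[(-t)_+^\gamma-e^{u-t_+^q}\Big] \tag{8}$$

*such that $u(t)-\gamma\ln|t|$ tends to $0$ at $-\infty$ and to $-\pi\gamma\cot\pi\gamma$ at $+\infty$.*

*(b) Let $\Lambda=\ln M+\frac kq\ln\ln M-\ln q-\pi\gamma\cot\pi\gamma$. The points*

$$z_i=q\Lambda^{1-1/q}\Big(\frac{x_i-R}{\ell}-\Lambda^{1/q}\Big)$$

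*converge to a Poisson process of intensity $e^{-z}dz$. Their maximum converges, with all moments, to the Gumbel law $\exp(-e^{-z})$.*

*(c) Uniformly in $w\in\mathbb R$,*

$$-\ln \mathrm{Prob}(x_{\max}\le w)=\big[1+O(M^{-(k+1)})\big]\big[F(w)-F(\infty)\big]+O(e^{-M}).$$

By (b), $\mathrm{Var}(x_{\max})\sim\frac{\pi^2}{6q^2}\ell^2(\ln M)^{2/q-2}$. At fixed $\beta$, the standard deviation of $x_{\max}/R$ is therefore asymptotic to a constant times

$$N^{-\eta_k}(\ln N)^{-\frac{1-k}{3-k}},\qquad \eta_k=\frac4{(k+2)(3-k)}.$$

The value conjectured in [4] is larger by $-k(k+1)/[3(k+2)(3-k)]$. It comes from extrapolating a large deviation function that omits entropy down to the scale $\ell M^{-1/3}$, which lies inside the thermal layer. The discrepancy is below $0.02$, and $M$ grows more slowly than $N^{0.05}$, so simulations can hardly detect it.

*Regime 2: the bulk:* Order the particles and let $\mathcal N(x)=\#\{i:x_i\le x\}$. The number of particles in a Debye length is

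$$D(x)=\Big(\frac{\rho_0(x)^a}{c_a\beta J}\Big)^{1/(1+a)},\qquad\text{and we put}\quad v_k=\frac1{(1-k)\sin\frac{\pi}{1-k}} .$$

**Theorem 3.** *Consider model (1) with $-1<k<0$, under (6), and fix $c_0>0$. The following limits hold in law and with all moments.*

*(a) If $|x|\le(1-c_0)R$, then $[\mathcal N(x)-\langle\mathcal N(x)\rangle]/\sqrt{v_kD(x)}$ tends to a standard Gaussian.*

*(b) Let $c_0\le i/N\le1-c_0$, and define $\bar x_i$ by $\langle\mathcal N(\bar x_i)\rangle=i$. Then $\rho_0(\bar x_i)(x_i-\bar x_i)/\sqrt{v_kD(\bar x_i)}$ tends to a standard Gaussian, and $\rho_0(\bar x_i)(x_{i+1}-x_i)$ tends to an exponential variable of mean one.*

At fixed $\beta$, the variance of $\mathcal N(0)$ thus grows like $N^{-k(k+1)/[(1-k)(k+2)]}$. The variance of a bulk gap is asymptotic to $\rho_0^{-2}\propto N^{-2(k+1)/(k+2)}$, as conjectured in [5].

*Conclusions:* For $-1<k<0$ and fixed temperature, the trapped gas is weakly coupled. Once entropy is kept, its density functional predicts the statistics of individual particles. The limit law of $x_{\max}$ is Gumbel throughout this range, unlike at either end point. Our proof needs a pair potential that is convex on $(0,\infty)$ and finite at contact, so it does not cover $k<-1$ or $k\ge0$. It would be interesting to compute the term of first order in $g$ in (5).

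---

# Supplementary Material

The proofs adapt several known ideas. Convexity of the ordered energy is used, for example, in [10, 11]. Moving one particle and applying Jensen's inequality is the starting point of [8]. Comparison principles for mean-field Coulomb densities appear in [12].

## I. Conditioning on a particle

Fix $x\in\Omega$, and let $\langle\cdot\rangle_x$ be the average conditioned on a particle at $x$. The other particles form a gas of type (3) in the trap $V-K(\cdot-x)$. The pinned particle is counted in $\mathcal N$, and $\mathsf I$ denotes its rank from the left. For $y>0$ put

$$G_n(x,y)=\mathrm{Prob}(x_{n+1}>x+y\mid x_n=x),\qquad G_N=1 .$$

**Lemma 1.**
*(i) For every $z$, $|\langle\mathcal N(z)\rangle_x-\langle\mathcal N(z)\rangle|\le1$.*
*(ii) In the stochastic order, $\mathsf I-1\le\mathcal N(x)\le \mathsf I$, where $\mathcal N(x)$ refers to the unconditioned gas.*
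*(iii) $G_n(x,y)$ is nondecreasing in $n$.*

*Proof.* We use the four functions theorem [13]. On a finite product of totally ordered sets with a $\sigma$-finite product measure, nonnegative functions with

$$f_1(u)f_2(v)\le f_3(u\wedge v)f_4(u\vee v)$$

satisfy $\int f_1\int f_2\le\int f_3\int f_4$. If the hypothesis holds with $f_3=f_1$ and $f_4=f_2$, then the normalized $f_2$ stochastically dominates the normalized $f_1$. Each coordinate will carry Lebesgue measure plus unit atoms at $x$ and $\pm\infty$.

From ordered configurations $u,v$ we build a lower configuration $u'$ and an upper one $v'$ in two ways.

- The *plain* operation is $u'=u\wedge v$, $v'=u\vee v$.
- The *shifted* operation takes the minimum and maximum of $(-\infty,u_1,\dots,u_N)$ and $(v_1,\dots,v_N,+\infty)$, and deletes the infinite entries.

In both cases

$$W(u)W(v)\le W(u')W(v'). \tag{9}$$

Indeed, the one-body terms are only permuted. For two places at which all entries are finite, the two new distances have the same sum as the old ones and lie between them. Since $K$ is concave on $[0,\infty)$, their contribution does not decrease. In the shifted case there remain the pairs containing $v'_1=v_1$ or $u'_N=u_N$. These distances can only grow, and $K$ is increasing.

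Set $u_0=-\infty$ and $u_{N+1}=+\infty$. Let

$$A_n=\{u_n<x<u_{n+1}\},\qquad B_n=\{u_{n-1}<u_n=x<u_{n+1}\}.$$

Let $Q_n$ and $P_n$ be their respective weights, with $P_0=P_{N+1}=0$. Up to normalization, these are the laws of $\mathcal N(x)$ and $\mathsf I$. Let $\alpha_n$ and $\alpha'_n$ be the means of $\mathcal N(z)$ on $A_n$ and $B_n$. As $\mathcal N(z)$ is a decreasing function of the positions, (9) gives:

| operation | $(u,v)$ in | $(u',v')$ in | consequence |
|---|---|---|---|
| plain | $A_n\times B_n$ | the same | $\alpha'_n\le\alpha_n$ |
| plain | $B_{n+1}\times A_n$ | the same | $\alpha_n\le\alpha'_{n+1}$ |
| shifted | $A_n\times A_{n+1}$ | the same | $\alpha_{n+1}\le\alpha_n+1$ |
| shifted | $B_n\times B_{n+1}$ | the same | $G_n\le G_{n+1}$ |
| shifted | $B_n\times A_{n+1}$ | $A_n\times B_{n+1}$ | $P_nQ_{n+1}\le Q_nP_{n+1}$ |

The fourth row is (iii). By the fifth, $P_n/Q_n$ is nondecreasing. The same statement for the reflected gas shows that $P_{n+1}/Q_n$ is nonincreasing. These two monotone likelihood ratios give (ii).

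By the first two rows, $\alpha_{n-1}\le\alpha_n'\le\alpha_n$. With (ii), this places both $\langle\mathcal N(z)\rangle_x=\langle\alpha'_{\mathsf I}\rangle_x$ and $\langle\mathcal N(z)\rangle=\langle\alpha_{\mathcal N(x)}\rangle$ between $\langle\alpha_{\mathsf I-1}\rangle_x$ and $\langle\alpha_{\mathsf I}\rangle_x$. By the third row these two numbers differ by at most one. ∎

**Lemma 2.** *The function $e=\ln\rho+V-K*\rho$ satisfies $|e(x)-e(y)|\le5K(x-y)$ on $\Omega$.*

*Proof.* Let $f(z)=K(y-z)-K(x-z)$. Moving the pinned particle from $x$ to $y$ gives

$$\frac{\rho(y)}{\rho(x)}=e^{V(x)-V(y)}\Big\langle\exp\Big(\sum_{i=1}^N f(x_i)-f(x)\Big)\Big\rangle_x .$$

The function $f$ vanishes at infinity, equals $\pm K(x-y)$ at $x$ and $y$, and is monotone on the three complementary intervals. Its total variation is therefore $4K(x-y)$. Integration by parts and Lemma 1(i) give

$$\Big\langle\sum_i f(x_i)\Big\rangle_x\ge\int f\rho-4K(x-y).$$

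Jensen's inequality now yields $e(y)-e(x)\ge-5K(x-y)$. Exchanging $x$ and $y$ completes the proof. ∎

## II. Comparison with the mean-field density

Let $\mathcal L=-(-\Delta)^s$. For smooth $h$, $\mathcal Lh(x)$ is a positive multiple of

$$\int\frac{h(x+y)+h(x-y)-2h(x)}{|y|^{2+a}}\,dy .$$

The Fourier transform of $|x|^a$ is $-c_a|\xi|^{-1-a}$. Hence $\mathcal L(|x|^a*\sigma)=c_a\sigma$ for integrable $\sigma$ with a finite first moment. If also $\int\sigma=0$, then $|x|^a*\sigma$ is bounded by $\int|y|^a|\sigma|$ and vanishes at infinity.

**Lemma 3.** *Let $h$ be continuous, with $|h|\le C(1+|x|)^a$ and $\limsup_{|x|\to\infty}h<0$. If $\mathcal Lh$ is locally integrable and nonnegative on $\{h>0\}$, then $h\le0$.*

*Proof.* Suppose $\sup h>0$, and mollify $h$ on a small scale $\delta$. The resulting function $h_\delta$ attains its maximum at a point whose $\delta$-neighbourhood lies in $\{h>0\}$. There $\mathcal Lh_\delta\ge0$. But $h_\delta$ is not constant, so the integral formula gives $\mathcal Lh_\delta<0$ at a global maximum. ∎

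**Lemma 4.** *Let $\varrho_1,\varrho_2$ be positive densities on $\Omega$, extended by zero, with equal masses and finite first moments. Suppose that on $\Omega$*

$$\ln(\varrho_1/\varrho_2)=H+e,\qquad H=K*(\varrho_1-\varrho_2)+\mathrm{const},\qquad |e(x)|\le b+10K(x-x_0).$$

*Let $I\ni x_0$ be an interval with $g_I=K(|I|)+1/\varrho_2(I)\le1/22$. Then, for all real $x$,*

$$|H(x)|\le b+22g_I+11K(x-x_0).$$

*Proof.* Put $y=11/\varrho_2(I)\le1/2$ and $\sigma=y\varrho_2\mathbf 1_I$. Since $K$ is subadditive, $|K*\sigma-11K(\cdot-x_0)|\le11K(|I|)$. The functions

$$h_\pm=\pm H-K*\sigma-b-11K(|I|)-2y$$

tend to $-\infty$ at infinity, and $\mathcal Lh_\pm$ is a positive multiple of $\pm(\varrho_1-\varrho_2)-\sigma$. This vanishes outside $\Omega$.

Inside $\Omega$, $h_+>0$ implies $\varrho_1\ge e^{2y}\varrho_2\ge\varrho_2+\sigma$. Similarly, $h_->0$ implies $\varrho_1\le e^{-2y}\varrho_2\le\varrho_2-\sigma$. Lemma 3 gives $h_\pm\le0$, which yields the bound. ∎

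*Proof of Theorem 1.* Let $\rho^{(j)}$ be the density of the remaining particles when $x_1,\dots,x_j$ are pinned, so that

$$\rho_r=\prod_{j=0}^{r-1}\rho^{(j)}(x_{j+1}).$$

Fix $j$ and choose $I\subset\Omega$ containing $x_{j+1}$, with $g_I=K(|I|)+1/\bar\rho(I)\le2g(x_{j+1})$. By Lemma 2 and the mean-field equation, Lemma 4 applies to $(\rho,\bar\rho)$ with $b=0$. It gives $|\ln(\rho/\bar\rho)|\le43g_I$ on $I$. In particular $\rho(I)\ge1/(2g_I)$ if $C$ is large.

Let $\nu_j=\rho^{(j)}+\sum_{i\le j}\delta_{x_i}$. Applying Lemma 1(i) to the successive pinned gases shows that the distribution functions of $\nu_j$ and $\rho$ differ by at most $j$. This has two consequences. First, $|\rho^{(j)}(I)-\rho(I)|\le3j$. Second, as in Lemma 2, $K*(\nu_j-\rho)$ varies on $I$ by at most $4jK(|I|)$.

Lemma 2, for the pinned and the original gas, then shows that $\ln(\rho^{(j)}/\rho)$ varies on $I$ by at most $(10+4j)g_I$. The ratio of the two masses on $I$ is within $6jg_I$ of one. Thus $|\ln(\rho^{(j)}/\bar\rho)|\le C'(j+1)g_I$ on $I$, with $C'$ absolute. Summing over $j$ gives (5). ∎

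From now on the trap is harmonic, (6) holds, and constants do not depend on $N$.

The ordered weight is log-concave, so every $x_i$ and every gap has a log-concave law. A tight family of log-concave laws has uniformly exponential tails [14]. For these variables, convergence in law therefore implies convergence of all moments.

## III. The edge

### A. The zero-temperature potential

Getoor's formula [15] states that $(-\Delta)^\gamma(R^2-x^2)_+^\gamma=\Gamma(1+2\gamma)$ on $(-R,R)$. Also, $(|x|^a*\rho_0)''=c_a(-\Delta)^\gamma\rho_0$. Hence the even $C^1$ function $V-K*\rho_0$ is constant on $[-R,R]$, in agreement with [1]. Subtract this constant and call the result $\zeta$.

In this section we use the coordinate $t=(x-R)/\ell$, with densities per unit $t$. By (7),

$$\rho_0=Mm,\qquad m(t)=\big[-t(1+t/L)\big]_+^\gamma,\qquad K(t)=\frac\kappa M|t|^a,\qquad \kappa=\frac{\Gamma(1+q)}{c_a\Gamma(1+\gamma)} .$$

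For $t>0$,

$$\zeta''(t)=\beta\ell^2+\kappa a(1-a)\int_0^L m(-d)\,(t+d)^{a-2}\,\mathrm dd ,$$

and $\beta\ell^2$ is a constant times $L^{-\gamma}$.

Replacing $m(-d)$ by $d^\gamma$ on $(0,\infty)$ changes the integral by at most $\int_0^\infty d^{-1-\gamma}\min(1,d/L)\,\mathrm dd=O(L^{-\gamma})$. The new integral equals $B(1+\gamma,\gamma)t^{-\gamma}$. The reflection formula gives $\kappa a(1-a)B(1+\gamma,\gamma)=q(q-1)$.

Moreover $\zeta''\ge ct^{-\gamma}$: use the part $d\le t/2$ of the integral when $t\le L$, and the term $\beta\ell^2$ when $t\ge L$. Since $\zeta(0)=\zeta'(0)=0$,

$$\zeta(t)=t^q+O(t^2L^{-\gamma}),\qquad \zeta(t)\ge ct^q\qquad(t>0). \tag{10}$$

### B. The mean-field layer

Put $\varphi=\bar\rho/M$ and $P(t)=\kappa|t|^a$. The mean-field equation becomes

$$u_N:=\ln\varphi+\zeta=P*(\varphi-m)+\text{const},\qquad \mathcal Lu_N=c_a\kappa\,(\varphi-m). \tag{11}$$

**Lemma 5.** *There are $d_0,C$ such that, if $t_0\in[-L,0]$ is at distance $d\ge d_0$ from the nearer end point, then for all real $t$*

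$$|u_N(t)-\ln m(t_0)|\le Cd^{-a/2}(1+|t-t_0|)^a .$$

*Proof.* Write $z=t-t_0$, $m_0=m(t_0)$, $\mu=d^{-a/2}$ and $p=\frac12\mathbf 1_{|z|\le1}$. Note that $|P*p-P|\le\kappa$.

We have $m\le m_0(1+|z|/d)^{2\gamma}$ everywhere, and $m\ge m_0(1-|z|/d)^{2\gamma}$ for $|z|\le d/2$. So, for large $d_0$,

$$m\le m_0e^{\mu P(z)}\ \text{ everywhere},\qquad m\ge\max\big(1,\,m_0e^{-\mu P(z)/2}\big)\ \text{ for }|z|\le d/2 .$$

*Upper bound.* Take $h=u_N-\ln m_0-\mu P*p-(1+\kappa)\mu$. At points of $[-L,0]$ where $h>0$,

$$\varphi\ge m_0e^{\mu P(z)+\mu}\ge m+\mu p .$$

Outside $[-L,0]$ we have $m=p=0$. Hence $\mathcal Lh\ge0$ on $\{h>0\}$, and Lemma 3 gives $h\le0$.

*Lower bound.* Let $f(z)=(d+|z|)^{-4}$, so that $0\le P*f\le\mu(\kappa+P)/2$ for large $d_0$. Take

$$h=\ln m_0-(2+2\kappa)\mu+P*(f-\mu p)-u_N .$$

This tends to $-\infty$ at infinity. Where $h>0$ we have $\varphi\le m_0e^{-2\mu-\mu P(z)/2}$.

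For $|z|\le d/2$ the right side is at most $me^{-2\mu}\le m-\mu$. For $|z|>d/2$ it is at most $f$, because $m_0\le(2|z|)^\gamma$ and $\mu|z|^a\ge(|z|/2)^{a/2}$. In both cases $\mathcal Lh=c_a\kappa(f-\mu p+m-\varphi)\ge0$. Lemma 3 gives $h\le0$. ∎

Taking $t_0=-d_0$ and using (10), we get

$$|u_N(t)|\le C(1+|t|)^a\ \text{ on }\mathbb R,\qquad \varphi(t)\le Ce^{-ct^q}\ \text{ for }t>0. \tag{12}$$

Let $\nu=\min(a,\gamma)/2$. Lemma 5 with $t=t_0$ for $d_0\le d\le\sqrt L$, and (12) for the other $d>0$, give

$$|u_N(-d)-\gamma\ln d|\le Cd^{-\nu}+Cd^a\mathbf 1_{d>\sqrt L}. \tag{13}$$

**Lemma 6.** *For $t\ge1$,*

$$u_N(t)=\gamma\ln t-\pi\gamma\cot\pi\gamma+O(t^{-\nu}+t^sL^{-\gamma/2}).$$

*Proof.* We use Riesz's Poisson kernel of the half-line [16],

$$\Pi_t(d)=\frac{\sin\pi s}\pi\,\frac{t^s}{d^s(t+d)},\qquad d>0 .$$

For $-\gamma<\xi<s$ its moments are $\int d^{\xi}\Pi_t=t^\xi\sin\pi\gamma/\sin\pi(\gamma+\xi)$. It is thus a probability density, and $\int\ln d\;\Pi_t=\ln t-\pi\cot\pi\gamma$. Set

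$$\mathcal G(t,y)=\int_0^\infty|d+y|^a\,\Pi_t(d)\,\mathrm dd-|t-y|^a .$$

We claim that $\mathcal G(t,-b)=0$ for $b\ge0$. The function $(b-z)^a(-z)^{-s}$ is analytic off $[0,\infty)$ and decays at infinity. Its imaginary part at $d+i0$ is $\sin(\pi s)|d-b|^ad^{-s}$ on both sides of $d=b$, since $s-a=1-s$. Cauchy's formula at $z=-t$ proves the claim.

For $y>0$, subtract $\mathcal G(t,0)=0$ and use $\Pi_t(d)\le t^{s-1}d^{-s}$. This gives

$$|\mathcal G(t,y)|\le t^{s-1}\int_0^\infty\frac{(d+y)^a-d^a}{d^s}\,\mathrm dd+\big||t-y|^a-t^a\big|\le C\,t^{-\gamma}(y^s+y).$$

By (11), Fubini's theorem and (12),

$$\int u_N(-d)\,\Pi_t(d)\,\mathrm dd-u_N(t)=\kappa\int_0^\infty\mathcal G(t,y)\varphi(y)\,dy=O(t^{-\gamma}).$$

Inserting (13) on the left proves the lemma. ∎

### C. Proof of Theorem 2

By (12), $\bar\rho([-1,0])\ge cM$. The definition of $g$, and Lemma 4 with $I=[-1,0]$, give for all $t$

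$$g(t)+\Big|\ln\frac{\rho(t)}{M\varphi(t)}\Big|\le \frac{C(1+|t|)^a}M . \tag{14}$$

*Part (a).* Fix $T$ and subtract from $u_N$ the potential $P*[(\varphi-m)\mathbf 1_{[-2T,2T]}]$, which is Hölder continuous uniformly in $N$. The remainder is annihilated by $\mathcal L$ on $(-2T,2T)$ and is $O((1+|t|)^a)$. By the Poisson formula for an interval [16], it is uniformly Lipschitz on $[-T,T]$.

So $(u_N)$ is precompact for locally uniform convergence. By (10)–(13) and Lemma 6, every limit solves (8) with the stated asymptotics.

If $u$ and $\tilde u$ are two such solutions, Lemma 3 applies to $u-\tilde u-\delta$ for each $\delta>0$. Hence $u\le\tilde u$, and by symmetry $u=\tilde u$. With (14), this proves (a).

*Part (b).* We have $M\le CN$, and $L$ exceeds a power of $N$. So (10), (14) and Lemma 6 give, for $1\ll t\le\ln M$,

$$\rho(t)=[1+o(1)]\,Me^{-\pi\gamma\cot\pi\gamma}\,t^\gamma e^{-t^q}.$$

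Change variable to $z=t^q-\Lambda$. Since $\gamma+1-q=k$, the density becomes $[1+o(1)]e^{-z}$ on compact sets. By Theorem 1 and (14), all correlation functions factorize in the limit. Convergence of factorial moments then gives the Poisson limit.

For fixed $B>0$, the mean number of points with $z>B$ is at most $Ce^{-B}+o(1)$. Here the range $t>\ln M$ is controlled by (12) and (14), since $q>1$. The maximum therefore has the Gumbel limit. Finally, $t^q-\Lambda=q\Lambda^{1-1/q}(t-\Lambda^{1/q})+o(1)$ for bounded $z$.

*Part (c).* Let $\rho_w$ and $\bar\rho_w$ be the exact and mean-field densities with a wall at $w$. In any linear coordinate,

$$-\ln\mathrm{Prob}(x_{\max}\le w)=\int_w^\infty\rho_{y}(y^-)\,dy,\qquad F(w)-F(\infty)=\int_w^\infty\bar\rho_{y}(y^-)\,dy . \tag{15}$$

The first identity follows by differentiating the partition function.

For the second, use the original coordinate and translate the wall to the origin. Then $F(w)-\beta Nw^2/2$ is a minimum of affine functions of $w$. Hence $F$ is locally Lipschitz, with $F'(w)=\beta\int x\bar\rho_w$ almost everywhere. Integrating $\bar\rho_w'=(-\beta x+K'*\bar\rho_w)\bar\rho_w$, and using that $K'$ is odd, gives $F'(w)=-\bar\rho_w(w^-)$. Truncating $\bar\rho$ shows that $F(w)\to F(\infty)$.

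We now compare the integrands, in the coordinate $t$. Let $I=[-1,0]$. For $w\ge M$, a union bound over the particles beyond $w$ and Lemma 1(i) give

$$\rho_w(I)\ge\rho(I)-\big(\rho(I)+2\big)\int_w^\infty\rho\;\ge\; cM .$$

Seen from the wall, lowering $w$ multiplies the weight by $\exp(\epsilon\sum_i t_i)$ with $\epsilon>0$. By (9) and the four functions theorem, this moves the particles stochastically towards the wall. Hence $\rho_w([w-M-1,w])\ge cM$ for all $w\le M$.

Lemma 4, with $\varrho_1=\bar\rho_w$ and $\varrho_2=\rho_w$, now gives

$$\Big|\ln\frac{\bar\rho_w(w^-)}{\rho_w(w^-)}\Big|\le\frac{C\max(M,w)^a}{M}.$$

For $w\le M$ the right side is $CM^{-(k+1)}$. For $w\ge M$ we have $\rho_w\le2\rho$, so by (12) and (14) both integrands in (15) are at most $CMe^{-cw^q}$. Their integrals over $(M,\infty)$ are $O(e^{-M})$. ∎

## IV. The bulk

Let $|x|\le(1-c_0)R$ and $D=D(x)$, and let $\lambda=D/\rho_0(x)$ be the Debye length. From (2) and (7),

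$$\frac\lambda R\asymp(\beta R^2)^{-\frac1{1+a}},\qquad \frac DM\asymp(\beta R^2)^{\frac{a(1-a)}{(1+a)(3+a)}} .$$

So $\lambda/R\to0$, and $D$ exceeds a positive power of $N$.

By Lemma 5, $\bar\rho/\rho_0\to1$ uniformly in the bulk. Hence $g\le C/D$ there, and Theorem 1 gives $\rho/\rho_0\to1$ uniformly as well. The arguments below apply to any sequence of bulk points $x$, so their conclusions are uniform in $x$.

### A. Counting statistics

Use the coordinate $z$ with origin $x$ and unit $\lambda$. Then $K(z)=|z|^a/(c_aD)$, and $\rho/D\to1$ locally uniformly.

Let $f=\mathbf 1_{z\le0}$, fix $\theta\neq0$, and put $\tau=\theta/\sqrt D$. Let $\rho^\tau$ be the density in the trap $V-\tau f$, so that

$$\partial_\tau\ln\langle e^{\tau\mathcal N(x)}\rangle=\int f\rho^\tau .$$

Put $\sigma=(\rho^\tau-\rho)/D$. We will show that $\tau^{-1}\int f\sigma\to v_k$.

Lemma 2, applied to both gases, gives

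$$\ln(\rho^\tau/\rho)=\tau f+H+e,\qquad H=K*(\rho^\tau-\rho)+\text{const},\qquad |e|\le10K .$$

Thus $\mathcal LH=\sigma$. We also have

$$|H(z)|\le|\tau|+\min\big\{C(1+|z|)^a/D,\;N^C\big\}. \tag{16}$$

The first bound in the minimum is Lemma 4. For the second, dilate the configuration about $x$, which preserves $\mathcal N(x)$. In the original units this gives, for both gases,

$$\beta\sum_i\langle x_i(x_i-x)\rangle=N+a\beta J\sum_{i<j}\langle|x_i-x_j|^a\rangle .$$

So the second moments are polynomially bounded in $N$, and hence so is the oscillation of $H$.

By (16), $\sigma=\tau f+H+o(\tau)$ uniformly on compact sets.

Let $\chi$ be a smooth function equal to $f$ outside a compact set. Then $|\mathcal L\chi|\le C_\chi(1+|z|)^{-1-a}$ and $\int\mathcal L\chi=0$. Test $\mathcal LH=\sigma$ against $\chi-\chi(\cdot+T)$ and let $T\to\infty$ at fixed $N$. Since $H$ is bounded and has a limit at $-\infty$, we obtain $\int\chi\sigma=\int H\mathcal L\chi$. With $\omega=f-\chi+\mathcal L\chi$, it follows that

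$$\int f\sigma=\int(f-\chi)\sigma+\int H\mathcal L\chi=\tau\int(f-\chi)f+\int\omega H+o(\tau).$$

By (16),

$$\Big|\int\omega H\Big|\le|\tau|\,\|\omega\|_1+\frac{C_\chi\ln N}D=|\tau|\,\|\omega\|_1+o(\tau).$$

Let $Y$ be a random variable with characteristic function $(1+|\xi|^{1+a})^{-1}$. Its density $S$ is the kernel of $(1-\mathcal L)^{-1}$, so $\chi=S*(f-\omega)$. Therefore $\int(f-\chi)f$ is within $\|\omega\|_1$ of

$$\int(f-S*f)f=\frac{\mathbb E|Y|}2=\frac1\pi\int_0^\infty\frac{\xi^{a-1}\,d\xi}{1+\xi^{1+a}}=v_k .$$

The space $(1-\mathcal L)C_c^\infty$ is translation invariant, and its Fourier transforms have no common zero. By Wiener's Tauberian theorem it is dense in $L^1$. We can thus choose $\chi$ to make $\|\omega\|_1$ arbitrarily small, which proves $\tau^{-1}\int f\sigma\to v_k$.

Equivalently, the derivative of the convex function

$$\theta\mapsto\ln\Big\langle \exp\Big(\theta\,\frac{\mathcal N(x)-\langle\mathcal N(x)\rangle}{\sqrt D}\Big)\Big\rangle$$

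tends to $v_k\theta$. The function itself tends to $v_k\theta^2/2$, which proves Theorem 3(a). It also follows that, in the trap $V-\tau f$, the same scaled count tends to a Gaussian of mean $v_k\theta$ and variance $v_k$.

### B. Positions and gaps

Return to the original units. The densities $\rho$ and $\rho_0$ have the same mass, and their ratio tends to one throughout the bulk. So $|\bar x_i|/R$ stays bounded away from one.

For $x=\bar x_i+z\sqrt{D(\bar x_i)}/\rho_0(\bar x_i)$ we have $\langle\mathcal N(x)\rangle=i+(z+o(1))\sqrt D$. The events $x_i\le x$ and $\mathcal N(x)\ge i$ coincide. Part (a) therefore gives the Gaussian law of $x_i$.

It remains to show that

$$G_i\big(x,\,y/\rho_0(x)\big)\to e^{-y}\qquad\text{whenever }|i-\langle\mathcal N(x)\rangle|\le B\sqrt D, \tag{17}$$

for fixed $B,y>0$. Averaging (17) over the law of $x_i$, and letting $B\to\infty$, then gives the exponential law.

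Add the step $-\tau f$ at $x$ and pin a particle at $x$. The step does not change any $G_n$, because it is constant on $B_n$. It changes only the law of the rank $\mathsf I$.

By Lemma 4 with $b=|\tau|$, the mean-field density of the new trap is $[1+o(1)]\rho_0(x)$ within a distance $\lambda$ of $x$. By Theorem 1, the number of other particles in $(x,x+y/\rho_0(x)]$ has the factorial moments of a Poisson variable of mean $y$ in the limit. Hence, for every $\theta$,

$$\langle G_{\mathsf I}\rangle_{x,\tau}\to e^{-y}.$$

By Lemma 1(iii),

$$\langle G_{\mathsf I}\rangle_{x,\tau}-\mathrm{Prob}_{x,\tau}(\mathsf I>i)\le G_i\le\langle G_{\mathsf I}\rangle_{x,\tau}+\mathrm{Prob}_{x,\tau}(\mathsf I<i).$$

By Lemma 1(ii) and Section IV A, $[\mathsf I-\langle\mathcal N(x)\rangle]/\sqrt D$ tends to a Gaussian of mean $v_k\theta$ and variance $v_k$. Let $N\to\infty$. Then let $\theta\to-\infty$ in the lower bound and $\theta\to+\infty$ in the upper bound. This proves (17), and with it Theorem 3(b). ∎
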